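# Skeletons of Semi-Reciprocal Dendrograms for Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single linkage dendrogram is accounted for by the links of a minimum spanning tree. This paper asks how many links are needed to account for the dendrogram of an asymmetric network with $n$ nodes. For reciprocal and nonreciprocal clustering the answer is $2n-2$. We show that the semi-reciprocal methods, whose outputs lie between these two, can need polynomially more, and we determine how many for every loop length. If influence may propagate through loops of up to $L\le n$ links and $r=n-L$, the worst-case number is $n+r\min(L,\sqrt r)$, up to a factor $O(\log^{5/2}n)$. It is asymptotic to $Ln$ for $L=o(\sqrt n)$, levels off at $n^{3/2+o(1)}$, and becomes linear again as $L$ approaches $n$. The upper bound rests on a general result, also tight up to logarithms: any $p$ shortest paths, taken from a growing sequence of unweighted directed graphs, together use $O(n\sqrt p\log^{5/2}n)$ links.

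## I. Introduction

A hierarchical clustering is often interpreted by pointing to the relations that cause its clusters to form. For symmetric data this is easy, since a minimum spanning tree contains a link responsible for each merging of single linkage [4]. All other dissimilarities can be increased at will without altering the dendrogram.

For asymmetric networks, Carlsson, Mémoli, Ribeiro, and Segarra proved that every method obeying their axioms of value and transformation lies between *nonreciprocal* and *reciprocal* clustering [2]. In [1] they study intermediate methods, among them the *semi-reciprocal* family, in which clusters form through loops of bounded length. Further axiomatic properties are treated in [3]. In the economic case study of [1], clusters are explained by drawing the few links that produce them. This suggests a question that, to our knowledge, has not been considered. *How many links does it take to explain a whole semi-reciprocal dendrogram?* Keeping one loop per merging gives $L(n-1)$ links, which is quadratic for long loops. Yet $2n-2$ links suffice when the loop length is unrestricted.

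The closest earlier work concerns distance preservers. Coppersmith and Elkin showed that $p$ distances in one fixed graph can be preserved with $O(n\sqrt p)$ links [5]. Better bounds are known for unweighted graphs, both directed [6] and undirected [7]. These results apply to one resolution at a time. Their arguments reroute one shortest path along another, and this fails in a dendrogram because an early merging cannot use links that appear at a later resolution. Growing graphs are considered by Bodwin, Hoppenworth, and Trabelsi [8], who show that preserving reachability for $p$ pairs can then require $\Omega((np)^{2/3})$ links.

The present paper makes two contributions. In Section III we define *skeletons*, which play the role of the spanning tree, and state their worst-case size for every loop length (Theorem 2). The lower bounds are proved there. In Section IV we show that $p$ shortest paths in a growing directed graph use $O(n\sqrt p\log^{5/2}n)$ links however ties are broken (Theorem 3), and that $\Omega(n\sqrt p)$ can be necessary. We use this result to construct skeletons of nearly optimal size. Section V discusses the logarithmic gap that remains.

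## II. Preliminaries

A network $N=(X,A_X)$ consists of a set $X$ of $n\ge2$ nodes and dissimilarities $A_X(x,y)\ge0$ that vanish exactly when $x=y$. A *link* is an ordered pair of distinct nodes, and we identify sets of links with directed graphs on $X$. We write $G_\delta$ for the set of links of dissimilarity at most $\delta$, and $F_\delta:=F\cap G_\delta$ for any set of links $F$.

A *chain* in a graph $G$ is a sequence of nodes joined consecutively by links of $G$. Its *length* is its number of links, and $d_G(x,y)$ is the length of a shortest chain from $x$ to $y$. A *loop* is a closed chain of positive length that repeats no node other than its endpoint. *Components* are always strongly connected components.

A hierarchical clustering method $\mathcal H$ assigns to each network a dendrogram or, equivalently, an ultrametric $u_X$. Nodes $x,y$ share a block at resolution $\delta$ when $u_X(x,y)\le\delta$. The method is *admissible* if it satisfies two axioms.

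*(A1) Axiom of Value.* The nodes of a two-node network merge at the larger of their two dissimilarities.

*(A2) Axiom of Transformation.* A map between networks that increases no dissimilarity increases no ultrametric value.

Reciprocal clustering $\mathcal H^{\rm R}$ is single linkage applied to $\max(A_X,A_X^T)$. The blocks of nonreciprocal clustering $\mathcal H^{\rm NR}$ at resolution $\delta$ are the components of $G_\delta$.

**Theorem 1** ([2]). *Both methods are admissible, and every admissible method satisfies $u_X^{\rm NR}\le u_X\le u_X^{\rm R}$.*

Matrix powers are taken in the $(\min,\max)$ dioid algebra, so that

$$[A_X^l]_{xy}\le\delta\iff d_{G_\delta}(x,y)\le l. \tag{1}$$

For positive integers $t,t'$, the formula

$$u_X^{t,t'}:=\Big(\max\big(A_X^t,(A_X^T)^{t'}\big)\Big)^{n-1}$$

defines an ultrametric and an admissible method $\mathcal H^{t,t'}$ [1, Prop. 6]. The semi-reciprocal method $\mathcal H^{{\rm SR}(t+1)}$ is $\mathcal H^{t,t}$, and $\mathcal H^{\rm R}=\mathcal H^{1,1}$. We treat all the methods $\mathcal H^{t,t'}$ together and write

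$$L:=t+t',\qquad g:=\gcd(t,t').$$

For a graph $G$, let $\Pi(G)$ be the finest partition of $X$ in which $x$ and $y$ share a block whenever

$$d_G(x,y)\le t\quad\text{and}\quad d_G(y,x)\le t'. \tag{2}$$

By (1), the relation $u_X^{t,t'}\le\delta$ is the transitive closure of (2) for $G=G_\delta$. Since this relation is symmetric, the partition output by $\mathcal H^{t,t'}$ at resolution $\delta$ is $\Pi(G_\delta)$.

## III. Skeletons of Clustering Methods

A set of links $F$ is a *skeleton* of $N$ for $\mathcal H$ if $\mathcal H(X,A'_X)=\mathcal H(X,A_X)$ for every dissimilarity function $A'_X\ge A_X$ that agrees with $A_X$ on $F$. Let $\kappa(\mathcal H,n)$ be the least $m$ such that every network with $n$ nodes has a skeleton with at most $m$ links.

A link is *critical* if increasing its dissimilarity alone can change the output. Critical links belong to every skeleton. In the other direction, $\Pi(G)$ only becomes coarser when links are added to $G$, so $F$ is a skeleton for $\mathcal H^{t,t'}$ as soon as

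$$\Pi(F_\delta)=\Pi(G_\delta)\quad\text{for all }\delta\ge0. \tag{3}$$

Our main result is stated next.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $t,t'\ge1$ and $n\ge2$. If $L>n$, then $\kappa(\mathcal H^{t,t'},n)=2n-2$. If $L\le n$ and $r:=n-L$, then*

$$\kappa(\mathcal H^{t,t'},n)\ \ge\ c_1\big(n+r\min(L,\sqrt r)\big), \tag{4}$$

$$\kappa(\mathcal H^{t,t'},n)\ \le\ \min\big(L(n-1),\ 11n+c_2\,r^{3/2}\log^{5/2}n\big). \tag{5}$$

*Moreover, $\kappa(\mathcal H^{t,t'},n)=(1-o(1))Ln$ whenever $L=o(\sqrt n)$. All the lower bounds are attained by counting critical links.*

The bounds (4) and (5) differ by a factor $O(\log^{5/2}n)$. Indeed, if $L\le\sqrt r$ then $Ln=L^2+Lr\le n+Lr$, and otherwise we use the second term in (5). The theorem follows from Propositions 1, 2, 3, and 5 below.

### A. Reciprocal and nonreciprocal

The two extremal methods have the smallest skeletons that the axioms permit.

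**Proposition 1.** *Every admissible method has a network with $n$ nodes and at least $2n-2$ critical links. Furthermore, $\kappa(\mathcal H^{\rm R},n)=\kappa(\mathcal H^{\rm NR},n)=2n-2$.*

*Proof.* Arrange the nodes in a row. Give dissimilarity 1 to both links between neighbors and 2 to all other links. By Theorem 1, all nodes merge at resolution 1, and they no longer do so if a link between neighbors is increased.

For $\mathcal H^{\rm R}$, keep both orientations of a minimum spanning tree of $\max(A_X,A_X^T)$.

For $\mathcal H^{\rm NR}$, start with $F=\emptyset$ and repeatedly take the smallest $\delta$ at which $F_\delta$ and $G_\delta$ have different components. Contracting the components of $F_\delta$ in $G_\delta$ leaves a loop of some length $k\ge2$. Add $k$ links representing this loop to $F$. The number of components drops by at least $k-1\ge k/2$. Since $\delta$ never decreases, at most $2(n-1)$ links are added. $\blacksquare$

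We call the set $F$ just constructed a *component skeleton*. It has the property that $F_\delta$ and $G_\delta$ have the same components for every $\delta$.

**Remark 1.** The grafting methods of [1], and convex combinations of $\mathcal H^{\rm R}$ and $\mathcal H^{\rm NR}$, depend only on the pair $(u_X^{\rm R},u_X^{\rm NR})$. They therefore have skeletons with at most $4n-4$ links.

Admissibility alone gives no saving. Consider the method that merges, at resolution $\delta$, every set that induces a strongly connected subgraph of $G_\delta$ and has all internal dissimilarities at most $2\delta$. It satisfies (A1), and it satisfies (A2) because images of such sets are again such sets. If one loop through all nodes has dissimilarities 1 and the remaining links have dissimilarity 2, all $n(n-1)$ links are critical.

### B. Semi-reciprocal

We first record the effect of a single loop. Part (b) is the mechanism behind Claim 1 of [1].

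**Proposition 2.** *Let $G$ be any graph.*

*(a) The nodes of a closed chain of length less than $L$ lie in one block of $\Pi(G)$. So do the nodes of a strongly connected subgraph with fewer than $L$ nodes.*

*(b) On a loop of length $L$, nodes whose positions are congruent modulo $g$ lie in one block.*

*Proof.* Let $[x_0,\dots,x_m=x_0]$ be a closed chain with $0<m<L$, and put $y=x_{\min(t,m)}$. Both $x_0$ and $x_1$ reach $y$ within $t$ links. Also $d_G(y,x_0)\le t'-1$, and hence $d_G(y,x_1)\le t'$. By (2), $x_0$ and $x_1$ share a block with $y$. Rotating the chain proves the first statement in (a). The second follows because every link of such a subgraph lies on a loop of length less than $L$.

For (b), nodes $t$ positions apart satisfy (2), and $t$ generates the multiples of $g$ in $\mathbb Z_L$. $\blacksquare$

In particular, $\mathcal H^{t,t'}$ coincides with $\mathcal H^{\rm NR}$ when $L>n$, which settles that case of Theorem 2.

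For the lower bounds we introduce arithmetic progressions in order of increasing step, so that each is the unique shortest chain between its ends when it appears. This resembles the ordering of lines by slope in [6], [8].

**Proposition 3.** *Let $L\le n$. There is a network with $n$ nodes and at least $L\big(n-(L-1)\lceil\sqrt{2n}\rceil\big)$ critical links for $\mathcal H^{t,t'}$. There is also one with at least $c_1(n+r\min(L,\sqrt r))$ critical links.*

*Proof.* Fix integers $q\ge1$ and $0\le\ell\le L-2$, and put $h=L-2-\ell$ and $K=\lceil\sqrt{2q}\rceil$. Let $(k_1,a_1),\dots,(k_q,a_q)$ be the first $q$ integer pairs with $0\le a<k$, in lexicographic order. All of them have $k_j\le K$. We use three kinds of nodes:

- *line nodes* $0,1,\dots,(\ell+1)K-1$;
- *probes* $z_1,\dots,z_q$;
- if $h>0$, *delay nodes* $w_1,\dots,w_{q+h-1}$.

For each $j$ define the loop of length $L$

$$Z_j=[z_j,\ w_{j+h-1},\dots,w_{j+1},w_j,\ a_j,\ a_j+k_j,\dots,a_j+\ell k_j,\ z_j],$$

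omitting the delay nodes if $h=0$. The dissimilarity of a link is the least $j$ for which it belongs to $Z_j$. All other links have dissimilarity $q+1$, including those at any extra nodes needed to reach $n$ nodes. Thus $G_j=Z_1\cup\dots\cup Z_j$.

We show that $Z_j$ is the only loop of length at most $L$ through $z_j$ in $G_j$. Follow such a loop from $z_j$. In $G_j$, the probe $z_j$ has one incoming and one outgoing link, and a node $w_i$ with $i>j$ can only be followed by $w_{i-1}$. Hence the first entry into the line takes at least $h+1$ links, with equality only if the loop follows $Z_j$ to $a_j$.

The last entry into the line is at some $a_i$ with $i\le j$, so $a_i<k_j$. From there the loop must advance by more than $(\ell-1)k_j$ to reach $a_j+\ell k_j$, using links that advance by at most $k_j$. This takes at least $\ell$ links, and one more link returns to $z_j$. The total is at least $h+\ell+2=L$. Equality forces a single entry, at $a_j$, followed by $\ell$ advances of exactly $k_j$. The loop is therefore $Z_j$.

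At resolution $j$, the probe $z_j$ shares a block with the node $t$ positions after it on $Z_j$. If any link of $Z_j$ is increased above $j$, no loop of length at most $L$ passes through $z_j$ at that resolution, and $z_j$ becomes a singleton. All links of $Z_j$ are thus critical. A line link $(y,y+k)$ determines the pair $(k,\,y\bmod k)$, so different loops have different line links. Counting these and the links at the probes gives $q(\ell+2)$ critical links.

For the first assertion, take $\ell=L-2$ and $q=n-(L-1)\lceil\sqrt{2n}\rceil$, which we may assume is positive. The construction uses $(L-1)K+q\le n$ nodes.

For the second, suppose that $r\ge16$ and take $q=\lfloor r/4\rfloor$ and $\ell+2=\min(L,\lfloor\sqrt r/2\rfloor)$. Then $K\le\sqrt r$, and the construction uses at most $r/2+2q+L\le n$ nodes. It has $\Omega(r\min(L,\sqrt r))$ critical links. The network in Proposition 1 supplies the term $n$ and covers the case $r<16$. $\blacksquare$

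For example, take $n=10^6$ and $\mathcal H^{{\rm SR}(101)}$, so that $L=200$. The first network has more than $1.4\times10^8$ critical links. Its reciprocal and nonreciprocal dendrograms are each explained by fewer than $2\times10^6$.

## IV. Algorithms

We build skeletons out of shortest chains in the graphs $G_\delta$. Section IV-A bounds the number of distinct links that such chains can use, and Section IV-B shows how to select them.

### A. Dioid powers and shortest chains

For acyclic graphs there is a simple count, based on a familiar observation about topological orders [9, Sec. 3.1]. At most $nD$ links advance by $D$ positions or fewer in such an order, and each chain has at most $n/D$ other links. Hence $p$ chains use $O(n\sqrt p)$ links.

In a general growing graph, a chain may be far from shortest once later links have been added. We therefore use a separate order for each distance scale and measure advances only inside the blocks of the next scale. Each order is a deterministic, weighted variant of the approximate topological orders of Bernstein, Probst Gutenberg, and Wulff-Nilsen [9]. It is obtained by directed region growing, as in [10], [11].

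**Theorem 3.** *Let $G^1\subseteq\dots\subseteq G^p$ be directed graphs on a set $X$ of $n$ nodes. For each $i$, let $P_i$ be any shortest chain in $G^i$ between any two nodes. Then, for every $U\subseteq X$, the union $P_1\cup\dots\cup P_p$ has*

$$O\big(|U|\sqrt p\,\log^{5/2}n\big)$$

*distinct links with both ends in $U$.*

*Proof.* A *step* is a pair $(i,e)$ in which $e$ is a link of $P_i$. A *layout* is a linear order of $X$ together with partitions $\mathcal B_1,\dots,\mathcal B_p$ of $X$ into intervals, each partition refining the next. The layout has *scale* $\Delta$ if, for every $i$, any two nodes of $P_i$ in the same block of $\mathcal B_i$ are fewer than $\Delta$ links apart along $P_i$. A step $(i,e)$ is *backward* if $e$ leads from a block of $\mathcal B_i$ to a strictly earlier one. Put $\lambda:=6(1+\ln 3n)\log_2 3n$.

**Claim 1.** *Given an integer $\Delta\ge1$ and nonnegative weights on the steps with total $M$, there is a layout of scale $\Delta$ whose backward steps have total weight at most $\lambda M/\Delta$.*

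*Proof.* If $M=0$, use singleton blocks. Otherwise give each node $v$ a mass $\mu(v)$ equal to $M/n$ plus the weight of the steps incident to $v$. The total mass is $3M$, which is at most $3n$ times the mass of any node.

Start with the single block $X$ and process $i=p,p-1,\dots,1$. At stage $i$, suppose that a block $S$ contains nodes $x,y$ of $P_i$ with $y$ at least $\Delta$ links after $x$. Then $d_{G^i}(x,y)\ge\Delta$. For $0\le k<\Delta$ define

$$S_k=\{v\in S:d_{G^i}(x,v)\le k\},\qquad T_k=S\setminus S_k,$$

so that $x\in S_k$ and $y\in T_k$. Set $S_{-1}=T_\Delta=\emptyset$.

Let $\gamma_k$ be the weight of the steps $(i',e)$ with $i'\le i$ that lead from $S_k$ to $T_k$. Such a link $e$ belongs to $G^i$, so its ends are at distances exactly $k$ and $k+1$ from $x$. Therefore

$$\gamma_k\le\mu(S_k)-\mu(S_{k-1}),\qquad \gamma_k\le\mu(T_k)-\mu(T_{k+1}).$$

Using $(b-a)/b\le\ln(b/a)$ and telescoping, each of the sums $\sum_k\gamma_k/\mu(S_k)$ and $\sum_k\gamma_k/\mu(T_k)$ is at most $1+\ln3n$. Hence some $k$ satisfies

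$$\gamma_k\le\frac{2(1+\ln3n)}{\Delta}\,\min\big(\mu(S_k),\mu(T_k)\big). \tag{6}$$

Replace $S$ by $T_k$ followed by $S_k$. Repeat until no such block remains, record the partition as $\mathcal B_i$, and pass to the next stage. At the end, order each block of $\mathcal B_1$ arbitrarily. The result is a layout of scale $\Delta$.

The ends of a backward step $(i',e)$ were separated at some stage $i\ge i'$, and the step is counted in the $\gamma_k$ of that split. Charge each $\gamma_k$ to the nodes of the lighter part, in proportion to their masses. A node lies in the lighter part at most $\log_2 3n$ times. By (6), the total charge is at most $\lambda M/\Delta$. $\square$

Let $J=\lceil\log_2n\rceil$. For $j=J,J-1,\dots,0$ we construct layout $j$, of scale $2^j$, with partitions $\mathcal B_i^j$. In layout $J$ all partitions equal $\{X\}$.

Suppose that layout $j+1$ is given. For a block $S\in\mathcal B_i^{j+1}$ that meets $P_i$, let $P_i[S]$ be the part of $P_i$ between its first and last nodes in $S$. It has fewer than $2^{j+1}$ links. Give the step $(i,e)$ the weight $\sum|S\cap U|$, summed over the blocks $S\in\mathcal B_i^{j+1}$ for which $e\in P_i[S]$. The total weight is at most $2^{j+1}p|U|$. Take layout $j$ from Claim 1 with $\Delta=2^j$. If $b(i,S)$ denotes the number of steps of $P_i[S]$ that are backward in layout $j$, then

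$$\sum_{i,S}b(i,S)\,|S\cap U|\le2\lambda p|U|. \tag{7}$$

Now consider a step $(i,e)$ with both ends in $U$. Its ends share a block of $\mathcal B_i^J$ but not of $\mathcal B_i^0$. We can therefore assign it a *level* $j<J$ such that its ends share a block $S\in\mathcal B_i^{j+1}$ but lie in different blocks of $\mathcal B_i^j$. List $S\cap U$ in the order of layout $j$. The *span* of the step is the absolute difference between the positions of its ends in this list. Fix a level $j$ and a threshold $D>0$.

*Steps of span greater than $D$.* Fix $i$ and $S$. Deleting the backward steps cuts $P_i[S]$ into $b(i,S)+1$ pieces. Along each piece the blocks of $\mathcal B_i^j$ are visited in nondecreasing order, and every step of level $j$ moves to a strictly later block. Each such step covers the blocks from the one containing its tail to the one containing its head. No block is covered by more than two such steps of one piece.

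It follows that the level-$j$ steps of a piece with ends in $S\cap U$ have total span at most $2|S\cap U|$. Each backward step with ends in $S\cap U$ adds at most $|S\cap U|$. By (7), the total span at level $j$ is at most

$$\sum_{i,S}\big(3b(i,S)+2\big)|S\cap U|\le(6\lambda+2)p|U|.$$

Hence at most $(6\lambda+2)p|U|/D$ steps of level $j$ have span greater than $D$.

*Steps of span at most $D$.* Here we count distinct links. Any two of the sets $S\cap U$, for $S\in\mathcal B_i^{j+1}$ and $1\le i\le p$, are nested or disjoint. Extend the nonempty ones to a binary tree of sets, with root $U$ and singleton leaves.

Given a step of level $j$ and span at most $D$, let $Q$ be the smallest set in the tree that contains both of its ends. The ends lie in different children of $Q$. Since $Q\subseteq S\cap U$, they are within $D$ positions of each other when $Q$ is listed in the order of layout $j$. Counting both orientations, the number of such links for a given $Q$ is at most $4D$ times the size of its smaller child. A node belongs to a smaller child at most $\log_2n$ times, so there are at most $4D|U|\log_2n$ such links in all.

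Summing over the levels, the number of distinct links is at most

$$J\,|U|\Big(4D\log_2n+\frac{(6\lambda+2)p}{D}\Big).$$

Taking $D=\sqrt{p\log_2n}$ completes the proof. $\blacksquare$

In terms of the dioid algebra, Theorem 3 bounds the number of dissimilarities that support a given collection of matrix entries, as stated next.

**Proposition 4.** *For any $p$ entries of any dioid powers of $A_X$, there is a set of $O(n\sqrt p\log^{5/2}n)$ links such that increasing the other dissimilarities leaves these entries unchanged. For $1\le p\le n^2/32$, $\Omega(n\sqrt p)$ links can be necessary, even when $(X,A_X)$ is a metric space.*

*Proof.* Sort the entries by their values $\delta_1\le\dots\le\delta_p$. For the $i$-th entry, keep a shortest chain in $G_{\delta_i}$ from its row node to its column node [cf. (1)]. Theorem 3 gives the upper bound.

For the lower bound, let $X=\{0,\dots,n-1\}$ and $A_X(x,y)=|x-y|$. Put $K=\lceil\sqrt{2p}\rceil\le n/2$ and $\ell=\lfloor n/K\rfloor-1\ge n/(3K)$. For $0\le a<k\le K$ we have $[A_X^\ell]_{a,\,a+\ell k}=k$. The only chain attaining this value is $[a,a+k,\dots,a+\ell k]$. There are at least $p$ such chains and they share no links, so $p$ of these entries require $p\ell$ links. $\blacksquare$

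The same example shows that Theorem 3 is tight up to its logarithmic factor. In particular, the smaller bounds of [6], [7] for a fixed graph do not extend to growing graphs.

### B. Algorithms for skeletons

The following *completion procedure* extends any initial set of links $F$ to a skeleton. While (3) fails, take the smallest $\delta$ at which it fails and call $\Pi(F_\delta)$ the *current partition*. Then perform one *round*, which adds to $F$ a closed chain $Z$ chosen by one of two rules.

*(R1)* Suppose that some link $(x,y)$ between different current blocks lies on a loop of $G_\delta$ of length less than $L$. Let $Z$ consist of this link and a shortest chain in $G_\delta$ from $y$ to $x$.

*(R2)* Otherwise, choose $x,y$ in different current blocks that satisfy (2) in $G_\delta$. Let $Z$ consist of shortest chains in $G_\delta$ from $x$ to $y$ and from $y$ to $x$.

Under (R2), the chain $Z$ has length at most $L$ and contains a link between different current blocks. If $Z$ were shorter than $L$ or repeated a node, that link would qualify for (R1). Hence $Z$ is a loop of length exactly $L$, on which $y$ comes $t$ links after $x$.

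Under either rule, $Z$ is a loop made of two shortest chains of $G_\delta$. Adding it places $x$ and $y$ in one block, by Proposition 2(a) or by (2). Since $\delta$ never decreases, each round makes the current partition strictly coarser.

There are thus at most $n-1$ rounds. Starting from $F=\emptyset$, we obtain in polynomial time a skeleton with at most $L(n-1)$ links. By Theorem 3, it also has $O(n^{3/2}\log^{5/2}n)$ links. To capture the decrease as $L$ approaches $n$, we need a better initial set. We only claim its existence.

**Proposition 5.** *Let $L\le n$ and $r=n-L$. Every network with $n$ nodes has a skeleton for $\mathcal H^{t,t'}$ whose size satisfies the bound in (5).*

*Proof.* The bound $L(n-1)$ was just shown. For the other bound, we find an initial set of at most $9n$ links from which the procedure needs at most $5r+1$ rounds. We then count the links that these rounds add.

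Call a block *large* if it has at least $n-4r$ nodes. Let $\delta^*$ be the smallest resolution at which some $B^*\subseteq G_{\delta^*}$ with at most $3n$ links has a large block in $\Pi(B^*)$. It exists because a bidirectional star merges all nodes. Let $G^-$ be the set of links of dissimilarity less than $\delta^*$.

Claims 2 and 3 concern the rounds below $\delta^*$. If $\delta^*=0$ there are none, and we set $S_1=S_2=\emptyset$ and skip both claims. If $\delta^*>0$, then

$$\Pi(B)\text{ has no large block whenever }B\subseteq G^-\text{ and }|B|\le3n. \tag{8}$$

Taking $B=\emptyset$ shows that $n>4r$.

**Claim 2.** *There are sets $S_1,S_2\subseteq X$ such that every loop of $G^-$ of length less than $L$ avoids at least one of them, and deleting either set from $G^-$ leaves only components with fewer than $L$ nodes.*

*Proof.* If all components of $G^-$ have fewer than $L$ nodes, take both sets empty. Otherwise fix a component with at least $L$ nodes. Inside it, choose a set $W$ that is maximal among those that have fewer than $L$ nodes and induce a strongly connected subgraph.

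An in-tree and an out-tree spanning $W$ form a set $B_W$ of at most $2n$ links. By Proposition 2(a), $W$ lies in one block of $\Pi(B_W)$. Hence (8) gives $h:=L-|W|>3r$.

Let $\varphi(v)$ be the distance from $W$ to $v$ in $G^-$. It increases by at most one along a link. Since $W$ is a proper subset of its component, some node $v\notin W$ of that component has a link into $W$. Adding a shortest chain from $W$ to $v$ yields a strongly connected set with $|W|+\varphi(v)$ nodes. By maximality $\varphi(v)\ge h$, so $\varphi$ takes all the values $0,\dots,h$. Define

$$S_1=\begin{cases}W,&\text{if }|W|>r,\\ \{v:\varphi(v)\le r\},&\text{if }|W|\le r,\end{cases}\qquad S_2=\{v:h-r\le\varphi(v)\le h\}.$$

Both sets have more than $r$ nodes, so deleting either leaves fewer than $L$ nodes.

Suppose that a loop $Z$ of length less than $L$ meets both sets. If $|W|>r$, then $\varphi$ takes all the values $0,\dots,h-r$ on $Z$. Thus $\Pi(B_W\cup Z)$ has a block with at least $|W|+h-r=n-2r$ nodes. If $|W|\le r$, then $\varphi$ takes all the values $r,\dots,h-r$ on $Z$. Thus $\Pi(Z)$ has a block with at least $h-2r+1>n-4r$ nodes. Both cases contradict (8). $\square$

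**Claim 3.** *There is a map $\psi:X\to\mathbb Z_L$ that increases by one along every link of every loop of length $L$ in $G^-$.*

*Proof.* Number the nodes of each such loop $Z$ consecutively by a map $\psi_Z$ into $\mathbb Z_L$. Two such loops $Z,Z'$ have at least $n-2r$ nodes in common.

Suppose that $\psi_Z-\psi_{Z'}$ takes different values at two common nodes $x,y$. Then the arcs from $x$ to $y$ on the two loops have different lengths $a<a'$. Following the shorter arc and returning along the other loop gives a closed chain of length $a+L-a'<L$. Hence $x$ and $y$ share a block of $\Pi(Z\cup Z')$.

If $\psi_Z-\psi_{Z'}$ were not constant, any two common nodes would either have different values or both differ in value from a third. All common nodes would then share a block, contradicting (8). The difference is therefore constant.

Fix one of the loops and shift every $\psi_Z$ to agree with its numbering. Any three of the loops have a common node because $n>3r$, so all the numberings now agree with one another. Extend them arbitrarily to $X$. $\square$

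*Counting the rounds.* Start the procedure from the union of $B^*$, a component skeleton of $N$, and component skeletons of the restrictions of $N$ to $X\setminus S_1$ and $X\setminus S_2$. This set has at most $9n$ links.

For $\delta<\delta^*$, a loop of $G_\delta$ of length less than $L$ avoids some $S_k$. It lies in a component of $G_\delta-S_k$, which is also a component of $F_\delta-S_k$ and has fewer than $L$ nodes. By Proposition 2(a), its nodes already share a current block. Hence all rounds below $\delta^*$ use (R2).

Consider the common refinement of the current partition and the partition by $\psi\bmod g$. After the first round below $\delta^*$, it has at most $g+r$ classes, by Proposition 2(b). It always has at least $g$ classes. Each later round below $\delta^*$ lowers this count, since it joins nodes $x,y$ with $\psi(y)-\psi(x)=t\equiv0\pmod g$. Thus at most $r+1$ rounds occur below $\delta^*$.

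For $\delta\ge\delta^*$ the current partition has a large block, and so it has at most $4r+1$ blocks. At most $4r$ further rounds occur. The added loops $Z_1,\dots,Z_q$ therefore satisfy $q\le5r+1$.

*Counting the links.* If $q\le1$, the skeleton has at most $10n$ links. Assume that $q\ge2$, so that $r\ge1$. Let $H$ be the graph $F_\delta$ at the start of the last round. It contains $Z_1,\dots,Z_{q-1}$ and has the same components as $G_\delta$.

The nodes of $Z_q$ lie in one component of $H$ but not in one block of $\Pi(H)$. Some link $(y,x)$ of $H$ in this component therefore joins different blocks. By Proposition 2(a),

$$L-1\le d_H(x,y)<\infty.$$

Let $v_0=x,v_1,\dots,v_{L-1}$ be the first $L$ nodes of a shortest chain in $H$ from $x$ to $y$. Call $d_H(x,v)$ the *depth* of $v$, so that $v_i$ has depth $i$. There are exactly $r$ other nodes. Call $v_i$ *plain* if $1\le i\le L-2$ and none of these $r$ nodes has depth $i-1$, $i$, or $i+1$. All but at most $4r+2$ nodes of $X$ are plain.

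Let $U$ consist of the nodes that are not plain, together with one node of minimum depth and one of maximum depth on each $Z_j$ with $j<q$. Then $|U|\le14r+2$.

Suppose that $v_i\notin U$ lies on $Z_j$ with $j<q$. Since $v_i$ is the only node of depth $i$, the minimum depth on $Z_j$ is less than $i$ and the maximum is greater than $i$. Depth increases by at most one along a link. The loop must therefore contain a link from depth $i-1$ to depth $i$ and one from depth $i$ to depth $i+1$. These are $(v_{i-1},v_i)$ and $(v_i,v_{i+1})$, and a loop has no further links at $v_i$.

Consequently, each link of $Z_1\cup\dots\cup Z_{q-1}$ either has the form $(v_i,v_{i+1})$ or has both ends in $U$. There are fewer than $n$ links of the first kind. These loops consist of $2(q-1)\le10r$ shortest chains in nested graphs, so by Theorem 3 there are $O(r^{3/2}\log^{5/2}n)$ links of the second kind. Adding the initial $9n$ links and the at most $n$ links of $Z_q$ gives (5). $\blacksquare$

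The first assertion of Proposition 3 and the bound $L(n-1)$ give $\kappa(\mathcal H^{t,t'},n)=(1-o(1))Ln$ for $L=o(\sqrt n)$. This completes the proof of Theorem 2.

**Remark 2.** The three regimes of Theorem 2 have different causes. For $L$ well below $\sqrt n$, almost every merging can require a loop of its own. For $\sqrt n\le L\le(1-\varepsilon)n$, shortest chains are forced to share links, and longer loops no longer raise the exponent $3/2$. For $L$ close to $n$, a component can fail to be a cluster only if it contains a shortest chain through almost all nodes. This confines the additional links to $O(r)$ nodes.

## V. Conclusion

We introduced skeletons as the counterpart of minimum spanning trees for asymmetric networks and determined their worst-case size throughout the family $\mathcal H^{t,t'}$. Although semi-reciprocal dendrograms lie between the reciprocal and nonreciprocal ones, they can depend on order $n^{3/2}$ dissimilarities where those two depend on at most $2n-2$. No loop length gives a larger exponent. The estimates are asymptotically exact for $L=o(\sqrt n)$ and leave a factor $O(\log^{5/2}n)$ in general. Whether this factor can be removed from Theorem 2, possibly by choosing among tied shortest chains with more care, remains open.
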